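# A multiplier rule that characterizes ε-weak local quasi-efficiency in D.C. vector optimization, and the role of separability

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gadhi and Amrani Zerrifi (2025) obtained a necessary condition for ε-weak local quasi-efficiency in cone-constrained D.C. vector optimization, stated in terms of subgradient operators. We strengthen it, under the same hypotheses, to a rule for approximate subgradients. For locally Lipschitz data from a separable normed space into Banach spaces ordered by arbitrary closed convex pointed cones with interior, the stronger rule is also sufficient, provided that the other feasible points near the given one are limits of strictly feasible points. This proviso cannot be weakened. Neither can separability: on every nonseparable normed space, there is a Lipschitz problem in which the rule holds at a strict global maximum. Replacing operators by compact convex sets of scalar subgradients restores the characterization on all normed spaces, for continuous data and under the same proviso.

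**Keywords:** D.C. mappings; ε-weak quasi-efficient solutions; approximate subgradients of convex operators; multiplier rules; separable spaces.

## 1. Introduction

Quasi-solutions, whose optimality defect is allowed to grow with the distance, go back to Loridan (1982, 1984). Like exact solutions, they are usually identified through multiplier rules. It therefore matters whether a given rule accepts only the points it is meant to identify.

For a scalar difference of convex functions (a D.C. function), Hiriart-Urruty (1989) characterized global minimizers by inclusions between approximate subdifferentials. Dür (2003) showed that the inclusions with small tolerances imply local minimality. Bomze and Lemaréchal (2010) showed that these become necessary once a strongly convex term is added to both functions. For vector problems, see Gadhi and Metrane (2004), Guo and Li (2014), and the corrections by Shafie and Bozorgnia (2019) and Gadhi (2024). El Maghri (2015) characterized global weak efficiency for a difference of vector maps by means of strong and weak approximate subdifferentials. Correa, López and Pérez-Aros (2022) gave global and local conditions for scalar objectives and cone constraints, assuming that a single scalar convex function convexifies all the scalarized data.

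We consider the problem

$$(P):\quad\begin{cases}K_Y-\text{Min}\quad F(x):=G(x)-H(x)\\ \text{subject to: } x\in C \text{ and } F_1(x):=G_1(x)-H_1(x)\in-K_Z.\end{cases}$$

Here $C$ is a closed convex subset of a real normed space $X$. The nonzero topological vector spaces $Y$ and $Z$ are ordered by pointed closed convex cones $K_Y$ and $K_Z$ with nonempty interiors. The maps $G,H:X\to Y$ are $K_Y$-convex, and $G_1,H_1:X\to Z$ are $K_Z$-convex.

The closest earlier result is Theorem 1 of Gadhi and Amrani Zerrifi (2025). It states that if $\bar x$ is an ε-weak local quasi-efficient solution, then for all $T\in\partial^r_\varepsilon H(\bar x)$ and $T_1\in\partial H_1(\bar x)$ there is a nonzero $(y^*,z^*)\in K_Y^*\times K_Z^*$ with

$$y^*\circ T+z^*\circ T_1\in\partial^r_{\langle y^*,2\varepsilon\rangle}(y^*\circ G+z^*\circ G_1+\delta_C)(\bar x),\qquad\langle z^*,F_1(\bar x)\rangle=0.\tag{1}$$

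This condition is not sufficient, and the sufficient condition of the same paper is not necessary. Can (1) be strengthened to a characterization?

The usual route to sufficiency takes an exact subgradient of the subtracted map at a competing point. For convex operators, existence theorems for such subgradients need additional order or compactness properties of the range (Zowe, 1974; Borwein, 1982; Németh, 1986). They can be missing on a whole neighborhood, even for semi-infinite constraints in one variable. We show that, when the cones are unrestricted, the answer depends on the decision space $X$.

- Theorem 1 extends (1), with no additional hypothesis, to approximate subgradient operators and to compact convex sets of scalar subgradients.
- Theorem 2 and Corollary 2 give converses, for continuous data and under a density condition (CQ) on strictly feasible points. With scalar subgradients, $X$ may be any normed space. With operators, we assume that $X$ is separable, that $Y$ and $Z$ are Banach spaces, and that $H$ and $H_1$ are locally Lipschitz. No exact subgradient operator has to exist.
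- Theorem 3 shows that the operator characterization holds for all problems of this class if and only if $X$ is separable. Proposition 2 shows that (CQ) is the weakest assumption on the constraints that makes the rules sufficient for all continuous objectives.

Section 2 fixes the notation. Sections 3 and 4 treat necessity and sufficiency, Section 5 proves the sharpness results, and Section 6 concludes.

## 2. Preliminaries

Put $W=Y\times Z$ and $K=K_Y\times K_Z$, and write $w\le w'$ when $w'-w\in K$. Fix $e=(e_Y,e_Z)\in\operatorname{int}K$, and let

$$B=\{w^*=(y^*,z^*)\in K_Y^*\times K_Z^*:\ \langle w^*,e\rangle=1\},$$

where $K_Y^*$ and $K_Z^*$ are the positive dual cones. The convex set $B$ is weak* closed and lies in the polar of the neighborhood $\{w:-e\le w\le e\}$ of the origin. Hence it is weak* compact. By separation, $B$ is nonempty and

$$w\in-\operatorname{int}K\iff\langle w^*,w\rangle<0\ \text{ for all }w^*\in B.\tag{2}$$

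We denote closed balls by $\mathbb B(x,r)$, the indicator function of $C$ by $\delta_C$, and the space of continuous linear operators by $L(X,W)$. For $\Phi:X\to W$ and $\eta,\beta\in K$, set

$$\partial_{\eta,\beta}\Phi(\bar x)=\{T\in L(X,W):\ T(x-\bar x)\le\Phi(x)-\Phi(\bar x)+\eta+\beta\|x-\bar x\|\ \ \forall x\in X\}.$$

Thus $\partial_{\eta,0}$ is the approximate subdifferential, $\partial_{0,\beta}=\partial^r_\beta$ is the regularized one, and $\partial_{0,0}=\partial$ is the strong one. We use the same formula, with real parameters, for extended real functions that are finite at $\bar x$. The set is then empty when the first parameter is negative.

Let $\Omega$ be the feasible set of (P), and let $\Omega^\circ=\{x\in C:F_1(x)\in-\operatorname{int}K_Z\}$. Throughout, $\bar x\in\Omega$ and $\varepsilon\in K_Y$.

**Definition 1** *The point $\bar x$ is an ε-weak local quasi-efficient solution of (P) if*

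$$F(x)-F(\bar x)+\varepsilon\|x-\bar x\|\notin-\operatorname{int}K_Y$$

*for all $x\in\Omega$ near $\bar x$.*

Put

$$E(x)=\big(F(x)-F(\bar x)+\varepsilon\|x-\bar x\|,\ F_1(x)\big)\in W.$$

We shall use the following two properties, where $r>0$.

- $(S_r)$: $E(x)\notin-\operatorname{int}K$ for all $x\in C\cap\mathbb B(\bar x,r)$.
- (CQ): every point of $\Omega\setminus\{\bar x\}$ sufficiently close to $\bar x$ lies in $\operatorname{cl}\Omega^\circ$.

Condition (CQ) is mild. For instance, it holds at the cusp of $\{x\in\mathbb R^2:x_2^2-x_1^3\le0\}$, where the gradient of the constraint vanishes.

**Proposition 1** *An ε-weak local quasi-efficient solution satisfies $(S_r)$ for some $r>0$. The converse holds if $F$ is continuous near $\bar x$ and (CQ) is satisfied.*

**Proof** Property $(S_r)$ says that no point of $\Omega^\circ\cap\mathbb B(\bar x,r)$ violates Definition 1. This gives the first assertion. Conversely, a violating point $x\in\Omega$ differs from $\bar x$. If $x$ is close enough to $\bar x$, then (CQ) and continuity give a violating point in $\Omega^\circ\cap\mathbb B(\bar x,r)$. ∎

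Following the idea of Bomze and Lemaréchal (2010), we fix $\kappa\ge0$ and add the same quadratic term to both convex parts:

$$\mathcal G_\kappa(x)=(G(x),G_1(x))+\kappa\|x-\bar x\|^2e,\qquad\mathcal H_\kappa(x)=(H(x),H_1(x))+\kappa\|x-\bar x\|^2e.$$

**Definition 2** *A **support** is a quadruple $t=(w^*,\xi,a,b)\in B\times X^*\times\mathbb R_+^2$ with $\xi\in\partial_{a,b}(w^*\circ\mathcal H_\kappa)(\bar x)$. Writing $w^*=(y^*,z^*)$, we call it a **multiplier** if*

$$\xi\in\partial_{\,a+\langle z^*,F_1(\bar x)\rangle,\ b+\langle y^*,\varepsilon\rangle}\,(w^*\circ\mathcal G_\kappa+\delta_C)(\bar x).$$

*A **bundle** is a convex set of supports that is compact for the weak\* topologies and whose projection on the first factor is all of $B$.*

Every $T\in\partial_{\eta,\beta}\mathcal H_\kappa(\bar x)$ generates the bundle

$$\Gamma(T,\eta,\beta)=\{(w^*,\ w^*\circ T,\ \langle w^*,\eta\rangle,\ \langle w^*,\beta\rangle):\ w^*\in B\}.$$

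For a support $t$ and $x\in X$, define

$$\begin{aligned}\Delta(t,x)&=\langle w^*,\mathcal H_\kappa(x)-\mathcal H_\kappa(\bar x)\rangle-\xi(x-\bar x)+a+b\|x-\bar x\|,\\ \Lambda(t,x)&=\langle w^*,\mathcal G_\kappa(x)-\mathcal G_\kappa(\bar x)\rangle-\xi(x-\bar x)+a+\langle z^*,F_1(\bar x)\rangle+(b+\langle y^*,\varepsilon\rangle)\|x-\bar x\|.\end{aligned}$$

Then $t$ is a multiplier exactly when $\Lambda(t,\cdot)\ge0$ on $C$. Moreover,

$$\Lambda(t,x)=\langle w^*,E(x)\rangle+\Delta(t,x),\qquad\Delta(t,x)\ge0.\tag{3}$$

Finally, we recall the minimax theorem of Fan (1953). Let $\Gamma$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $D$ be a nonempty convex set. If $\Lambda:\Gamma\times D\to\mathbb R$ is concave and upper semicontinuous in its first variable and convex in its second, then $\max_\Gamma\inf_D\Lambda=\inf_D\max_\Gamma\Lambda$.

## 3. Necessary optimality conditions

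The results of this section require no continuity, completeness, separability or constraint qualification.

**Lemma 1** *If a bundle $\Gamma$ contains no multiplier, then there is $x_0\in C$ with $\Lambda(t,x_0)<0$ for all $t\in\Gamma$. If, in addition, $r>0$ and $a\le\kappa r^2$ on $\Gamma$, then $x_0$ can be chosen in $\mathbb B(\bar x,r)$.*

**Proof** Let $D=C$ for the first assertion and $D=C\cap\mathbb B(\bar x,r)$ for the second. Suppose that $D$ contains no such point. The function $\Lambda$ is affine and continuous in $t$, and convex in $x$. The minimax theorem therefore gives $t\in\Gamma$ with $\Lambda(t,\cdot)\ge0$ on $D$. When $D=C$, this $t$ is a multiplier, a contradiction.

In the second case, take $x\in C$ with $d:=\|x-\bar x\|>r$. Put $\theta=r/d$ and $x_\theta=\bar x+\theta(x-\bar x)\in D$. Since $\Lambda(t,\cdot)-\kappa\|\cdot-\bar x\|^2$ is convex,

$$0\le\Lambda(t,x_\theta)\le(1-\theta)\Lambda(t,\bar x)+\theta\Lambda(t,x)-\kappa\theta(1-\theta)d^2.$$

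Feasibility of $\bar x$ gives $\Lambda(t,\bar x)\le a\le\kappa r^2$. Hence

$$\theta\Lambda(t,x)\ge(1-\theta)\kappa(rd-r^2)\ge0.$$

So $\Lambda(t,\cdot)\ge0$ on all of $C$, which is again a contradiction. ∎

**Theorem 1** *Let $\kappa\ge0$, and suppose that $(S_r)$ holds, as it does for some $r>0$ at every ε-weak local quasi-efficient solution. Then every bundle on which $a\le\kappa r^2$ contains a multiplier.*

*In particular, let $0\le\eta\le\kappa r^2e$, $\beta\in K$ and $T\in\partial_{\eta,\beta}\mathcal H_\kappa(\bar x)$. Then there is $w^*=(y^*,z^*)\in B$ such that*

$$\begin{cases}w^*\circ T\in\partial_{\alpha,\rho}(w^*\circ\mathcal G_\kappa+\delta_C)(\bar x),\\ \alpha:=\langle w^*,\eta\rangle+\langle z^*,F_1(\bar x)\rangle\ge0,\qquad\rho:=\langle w^*,\beta\rangle+\langle y^*,\varepsilon\rangle.\end{cases}\tag{4}$$

**Proof** Suppose that such a bundle $\Gamma$ contains no multiplier, and take $x_0\in C\cap\mathbb B(\bar x,r)$ from Lemma 1. Since $\Gamma$ projects onto $B$, (3) yields $\langle w^*,E(x_0)\rangle<0$ for all $w^*\in B$. By (2), this contradicts $(S_r)$. The second assertion is the case $\Gamma=\Gamma(T,\eta,\beta)$. ∎

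Taking $\kappa=0$ and $\eta=0$, and using $\langle z^*,F_1(\bar x)\rangle\le0$, we obtain the following result. Its special case $\beta_Y=\varepsilon$, $\beta_Z=0$ is the rule (1).

**Corollary 1** *Let $\bar x$ be an ε-weak local quasi-efficient solution. Let $\beta_Y\in K_Y$, $\beta_Z\in K_Z$, $T\in\partial^r_{\beta_Y}H(\bar x)$ and $T_1\in\partial^r_{\beta_Z}H_1(\bar x)$. Then some $(y^*,z^*)\in B$ satisfies $\langle z^*,F_1(\bar x)\rangle=0$ and*

$$y^*\circ T+z^*\circ T_1\in\partial^r_{\langle y^*,\varepsilon+\beta_Y\rangle+\langle z^*,\beta_Z\rangle}(y^*\circ G+z^*\circ G_1+\delta_C)(\bar x).$$

The converses will use only part of Theorem 1. For $\gamma>0$, consider the following conditions.

- $(M_{\kappa,\gamma})$: whenever $0\le\eta\le\gamma e$ and $T\in\partial_{\eta,0}\mathcal H_\kappa(\bar x)$, some $w^*\in B$ satisfies (4) with $\beta=0$.
- $(M^*_{\kappa,\gamma})$: every bundle on which $a\le\gamma$ and $b=0$ contains a multiplier.

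The second condition implies the first.

**Example 1** Let $X=Y=C=\mathbb R$ and $Z=C[-1,1]$, with the natural cones and $e=(1,\mathbf 1)$. Take $\bar x=0$, $0\le\varepsilon<1$ and

$$G(x)=x,\quad H=0,\quad G_1(x)(s)=2x,\quad H_1(x)(s)=|x-s|.$$

Then $\Omega=(-\infty,0]$, and $\bar x$ is not a solution.

For $|x|<1$, a strong subgradient of $H_1$ at $x$ would be a continuous function of $s$ equal to $\operatorname{sign}(x-s)$ for $s\ne x$. Thus $\partial H_1(x)=\emptyset$, and (1) says nothing. There is no common scalar convexifying function either, since it would need a kink at every $s\in[-1,1]$.

Given $\gamma>0$, put $\tau(s)=\max\{-1,\min\{1,-s/\gamma\}\}$ and $\eta_Z(s)=|s|+s\tau(s)$. Then $0\le\eta_Z(s)\le\min\{\gamma,|s|\}$. Since $|x-s|\ge\tau(s)(x-s)$, the operator $Tx=(0,x\tau)$ belongs to $\partial_{(0,\eta_Z),0}\mathcal H_\kappa(0)$. For every $t$ in its bundle and every $x<0$,

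$$\Lambda(t,x)=y^*(1-\varepsilon)x+\langle z^*,(2-\tau)x+\eta_Z-|\cdot|\rangle+\kappa x^2\le(1-\varepsilon)x+\kappa x^2.$$

This is negative for small $|x|$. Hence $(M_{\kappa,\gamma})$ rejects $\bar x$ for all $\kappa\ge0$ and $\gamma>0$.

**Example 2** The bound $\kappa r^2$ in Theorem 1 cannot be increased. Let $X=Y=Z=C=\mathbb R$, $e=(1,1)$, $\bar x=0$ and $\varepsilon=0$. Take $G=H_1=0$, $G_1=-1$ and $H(x)=\mu\max\{x-r,0\}$ with $\mu>0$. Then $(S_r)$ holds.

For $x_0>r$, the derivative $T=\mathcal H_\kappa'(x_0)$ belongs to $\partial_{\eta,0}\mathcal H_\kappa(0)$, where $\eta=(\kappa x_0^2+\mu r,\ \kappa x_0^2)$. On its bundle, $\Lambda(t,x_0)=\langle w^*,E(x_0)\rangle<0$, so there is no multiplier. Finally, $\eta\to\kappa r^2e$ as $x_0\downarrow r$ and $\mu\downarrow0$.

## 4. Sufficient optimality conditions

We first construct affine minorants that almost touch a convex operator. Step A below is the known smoothing of Lipschitz maps on separable spaces by an infinite convolution; see Benyamini and Lindenstrauss (2000, Chapter 6) and Johanis (2003). Step B turns the resulting derivative into a minorant on the whole space.

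**Lemma 2** *Let $X$ be a separable normed space, and let $W$ be a Banach space ordered by a closed convex cone $K$. Let $\Phi:X\to W$ be $K$-convex, and $\ell$-Lipschitz near $x_0$. For every $\delta>0$, there is a continuous affine map $A:X\to W$, with linear part of norm at most $\ell$, such that*

$$A(x)\le\Phi(x)\ \text{ for all }x\in X,\qquad\|\Phi(x_0)-A(x_0)\|\le\delta.$$

**Proof** We may assume that $x_0=0$, that $\Phi(0)=0$, and that $\Phi$ is $\ell$-Lipschitz on $\mathbb B(0,2s)$ for some $s>0$. Extend $\Phi$ by continuity to the corresponding ball of the completion $\hat X$ of $X$.

**A - Smoothing.** Let $(v_n)_{n\ge1}$ be dense in the unit ball of $X$. Give $[-1,1]^{\mathbb N}$ the product of the uniform probability measures, and put

$$u(\omega)=s\sum_{n\ge1}2^{-n}\omega_nv_n\in\hat X.$$

The map $u$ is continuous and $\|u(\omega)\|\le s$. For $\sigma\in(0,1)$, define the Bochner integrals

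$$\Psi(x)=\int\Phi(x+\sigma u(\omega))\,d\omega\quad(\|x\|<s),\qquad m=\int\Phi(u(\omega))\,d\omega.$$

The map $\Psi$ is $\ell$-Lipschitz, $\|\Psi(0)\|\le\ell\sigma s$, and $\|m\|\le\ell s$.

Put $c_n=\sigma s2^{-n}$. Define $\Psi_n$ in the same way as $\Psi$, but with the $n$-th term of $u$ omitted. It is defined and Lipschitz for $\|x\|<s+c_n$. Fubini's theorem gives

$$\Psi(x)=\frac1{2c_n}\int_{-c_n}^{c_n}\Psi_n(x+\tau v_n)\,d\tau.$$

The derivative of $\Psi$ along $v_n$ therefore exists and equals $[\Psi_n(x+c_nv_n)-\Psi_n(x-c_nv_n)]/(2c_n)$, which is continuous in $x$. Consequently, each map $(\tau_1,\dots,\tau_N)\mapsto\Psi(\sum_{n\le N}\tau_nv_n)$ is continuously differentiable near the origin. It follows that

$$Tx:=\lim_{\tau\downarrow0}\frac{\Psi(\tau x)-\Psi(0)}{\tau}$$

exists and is linear on the span of the $v_n$. This span is dense, the quotients are $\ell$-Lipschitz in $x$, and $W$ is complete. Hence the limit exists for every $x\in X$ and defines $T\in L(X,W)$ with $\|T\|\le\ell$.

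**B - A global minorant.** Put $\theta=1-\sigma$. Fix $x\in X$, and let $\tau\in(0,1)$ satisfy $\tau\|x\|<s$. For $u\in X$ with $\|u\|\le s$, apply convexity to the points $\sigma u$, $x$, $u$ with the weights $1-\tau$, $\tau\theta$, $\tau\sigma$:

$$\Phi(\tau\theta x+\sigma u)\le(1-\tau)\Phi(\sigma u)+\tau\theta\,\Phi(x)+\tau\sigma\,\Phi(u).$$

Every argument that involves $u$ lies in $\mathbb B(0,2s)$. Since $K$ is closed, the inequality extends to all $u\in\hat X$ with $\|u\|\le s$, and it can be integrated. This gives

$$\Psi(\tau\theta x)-\Psi(0)\le\tau\big(\theta\Phi(x)+\sigma m-\Psi(0)\big).$$

Dividing by $\tau\theta$ and letting $\tau\downarrow0$, we obtain

$$A(x):=Tx+\frac{\Psi(0)-\sigma m}{\theta}\le\Phi(x).$$

Finally, $\|A(0)\|\le2\ell s\sigma/(1-\sigma)$, which is at most $\delta$ for small $\sigma$. ∎

**Theorem 2** *Let $\kappa\ge0$ and $\gamma>0$. Property $(S_r)$ holds for some $r>0$ in each of the following cases.*

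*(i) $X$ is separable, $Y$ and $Z$ are Banach spaces, $H$ and $H_1$ are Lipschitz near $\bar x$, and $(M_{\kappa,\gamma})$ holds.*

*(ii) $H$ and $H_1$ are continuous at $\bar x$, and $(M^*_{\kappa,\gamma})$ holds.*

**Proof** As in Hiriart-Urruty (1989), we regard a minorant taken at a competing point as an approximate subgradient at $\bar x$.

**A - Case (i).** Let $\mathcal H_\kappa$ be $\ell$-Lipschitz on $\mathbb B(\bar x,2r_0)$, with $\ell>0$. Choose $c>0$ such that $w\le e$ whenever $\|w\|\le c$, and put $r=\min\{r_0,\,c\gamma/(4\ell)\}$.

Take $x_0\in C\cap\mathbb B(\bar x,r)$ and $0<\delta\le\gamma/2$. Lemma 2 provides an affine map $A\le\mathcal H_\kappa$, with linear part $T$, such that $\|T\|\le\ell$ and $\|\mathcal H_\kappa(x_0)-A(x_0)\|\le c\delta$. The vector $\eta=\mathcal H_\kappa(\bar x)-A(\bar x)$ lies in $K$, and

$$\|\eta\|\le c\delta+2\ell r\le c\gamma.$$

Thus $0\le\eta\le\gamma e$. For all $x\in X$,

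$$\mathcal H_\kappa(x)-\mathcal H_\kappa(\bar x)-T(x-\bar x)+\eta=\mathcal H_\kappa(x)-A(x)\in K.$$

Hence $T\in\partial_{\eta,0}\mathcal H_\kappa(\bar x)$, and $\Delta(t,x_0)\le\delta$ for all $t\in\Gamma(T,\eta,0)$.

By assumption, this bundle contains a multiplier. For that multiplier, (3) gives $\langle w^*,E(x_0)+\delta e\rangle\ge0$. So $E(x_0)+\delta e\notin-\operatorname{int}K$. Letting $\delta\downarrow0$, we conclude that $E(x_0)\notin-\operatorname{int}K$.

**B - Case (ii).** Choose $r_0>0$ with $-e\le\mathcal H_\kappa(x)-\mathcal H_\kappa(\bar x)\le e$ on $\mathbb B(\bar x,3r_0)$. The convex functions $w^*\circ\mathcal H_\kappa$, $w^*\in B$, then share the Lipschitz constant $\ell=2/r_0$ on $\mathbb B(\bar x,2r_0)$.

Put $r=\min\{r_0,\gamma/(2\ell)\}$ and take $x_0\in C\cap\mathbb B(\bar x,r)$. Let $\Gamma_{x_0}$ consist of all $(w^*,\xi,a,0)$ with

$$w^*\in B,\quad\xi\in\partial(w^*\circ\mathcal H_\kappa)(x_0),\quad a=\langle w^*,\mathcal H_\kappa(\bar x)-\mathcal H_\kappa(x_0)\rangle+\xi(x_0-\bar x).\tag{5}$$

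These scalar subdifferentials are nonempty, $\|\xi\|\le\ell$, and $0\le a\le2\ell r\le\gamma$. The conditions on $\xi$ and $a$ in (5) are weak* continuous affine equalities and inequalities in $(w^*,\xi,a)$. Hence $\Gamma_{x_0}$ is compact and convex, and it projects onto $B$. On this set,

$$\Delta(t,x)=\langle w^*,\mathcal H_\kappa(x)-\mathcal H_\kappa(x_0)\rangle-\xi(x-x_0)\ge0,\qquad\Delta(t,x_0)=0.$$

Thus $\Gamma_{x_0}$ is a bundle, and it contains a multiplier. For that multiplier, (3) gives $\langle w^*,E(x_0)\rangle\ge0$. By (2), $E(x_0)\notin-\operatorname{int}K$. ∎

Proposition 1 and Theorems 1 and 2 together give the characterization.

**Corollary 2** *Let $\kappa>0$. Suppose that $G$, $H$ and $H_1$ are continuous near $\bar x$ and that (CQ) holds. Then the following are equivalent:*

*(a) $\bar x$ is an ε-weak local quasi-efficient solution of (P);*

*(b) $(M^*_{\kappa,\gamma})$ holds for some $\gamma>0$.*

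*If, moreover, $X$ is separable, $Y$ and $Z$ are Banach spaces, and $H$ and $H_1$ are Lipschitz near $\bar x$, then both are equivalent to:*

*(c) $(M_{\kappa,\gamma})$ holds for some $\gamma>0$.*

**Remark 1** Suppose that the multipliers in Theorem 2(ii) can always be chosen with $y^*\ne0$. Then the inequality $\langle w^*,E(x_0)\rangle\ge0$ excludes every nearby feasible competitor $x_0$, and (CQ) is not needed. For continuous $H$ and $H_1$, this recovers Theorem 2 of Gadhi and Amrani Zerrifi (2025), where $\kappa=0$ and one fixed pair $(y^*,z^*)$ serves all subgradients.

Such a fixed pair need not exist at a solution. The origin is weakly locally efficient for the unconstrained objective $F(x)=(x-x^2,-x-x^2)$, but it is not a local minimizer of any $y^*\circ F$ with $y^*\in\mathbb R^2_+\setminus\{0\}$.

## 5. Sharpness of the assumptions

We begin with the constraint qualification.

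**Proposition 2** *Let $C$, $G_1$, $H_1$ and $\varepsilon$ be given, and suppose that (CQ) fails at $\bar x$. Then there are continuous $K_Y$-convex maps $G$ and $H$, Lipschitz if $Y$ is normed, such that $(M^*_{\kappa,\gamma})$ holds for all $\kappa,\gamma>0$ although $\bar x$ is not an ε-weak local quasi-efficient solution.*

**Proof** There are points $x_n\in\Omega$ with $x_n\to\bar x$ and $r_n:=\operatorname{dist}(x_n,\Omega^\circ\cup\{\bar x\})>0$. Put

$$G(x)=\sum_{n\ge1}2^{-n}\|x-x_n\|\,e_Y,\qquad H(x)=\varepsilon\|x-\bar x\|+\sum_{n\ge1}2^{-n}\max\{r_n,\|x-x_n\|\}\,e_Y.$$

Then $F(\bar x)=0$, and the first component of $E(x)$ is

$$-\sum_{n\ge1}2^{-n}\max\{r_n-\|x-x_n\|,0\}\,e_Y.$$

It vanishes on $\Omega^\circ$, so $(S_r)$ holds for every $r$ and Theorem 1 applies. It lies in $-\operatorname{int}K_Y$ at each $x_n$, so $\bar x$ is not a solution. ∎

We turn to separability. Continuous sublinear operators without subgradients are known to exist (Linke, 1991). Related links between metrizability and continuous selections are studied by Mägerl (1978). Here we need an obstruction that is present in every nonseparable space and that survives a fixed error in the slope.

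For a weak* compact set $Q$ of triples $p=(p_1,p_2,p_3)\in(X^*)^3$, let $C_s(Q)$ be the space of continuous real functions on $Q$ whose value at $p$ depends only on the set $\{p_1,p_2,p_3\}$. It is a Banach space under the supremum norm. Its cone of nonnegative functions is closed and pointed, and has $\mathbf 1$ as an interior point.

**Lemma 3** *Let $X$ be a nonseparable normed space and $x_0\in X$. Let $Q_0$ be the set of triples with $\|p_i\|\le4$ and $p_i(x_0)=0$ for $i=1,2,3$. Suppose that $c\ge0$ and that a linear map $T:X\to C_s(Q_0)$ satisfies*

$$(Tu)(p)\le\max_ip_i(u)+c\|u\|\qquad(u\in X,\ p\in Q_0).\tag{6}$$

*Then $c\ge1/6$.*

**Proof** Fix $\delta\in(0,1)$.

**A - A transfinite sequence.** For each countable ordinal $\nu$, we choose recursively a functional $f_\nu$, a vector $u_\nu$ and a finite list $S_\nu$ of points in the unit ball.

The point $x_0$ and the lists $S_\mu$, $\mu<\nu$, have a separable closed linear span, which is therefore a proper subspace. Choose $f_\nu\in X^*$ of norm one that vanishes on it. Then choose a unit vector $u_\nu$ with $f_\nu(u_\nu)>1-\delta$.

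The function $Tu_\nu$ is uniformly continuous on the compact set $Q_0$. Hence there are an integer $k_\nu\ge1/\delta$ and a list $S_\nu=(s_{\nu,1},\dots,s_{\nu,k_\nu})$ in the unit ball, containing $u_\nu$ and possibly with repetitions, such that for all $p,p'\in Q_0$,

$$\max_{i\le3}\ \max_{s\in S_\nu}|p_i(s)-p_i'(s)|\le\frac2{k_\nu}\ \Longrightarrow\ |(Tu_\nu)(p)-(Tu_\nu)(p')|\le\delta.\tag{7}$$

**B - Three almost independent coordinates.** There are uncountably many indices, so $k_\nu$ takes some value $k$ infinitely often. Partition $[-1,1]^k$ into finitely many cells of diameter at most $1/k$ in the maximum norm. Color each pair $\mu<\nu$ of these indices by the cell that contains $(f_\mu(s_{\nu,i}))_{i\le k}$.

By Ramsey's theorem, a finite coloring of the pairs of an infinite set is constant on the pairs of some infinite subset. Take six indices from such a subset, and relabel them $1,\dots,6$ in increasing order. For $j=1,2,3$, put

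$$g_j=f_{2j-1}-f_{2j},\qquad v_j=u_{2j-1},\qquad S^j=S_{2j-1}.$$

Then $\|g_j\|\le2$, $g_j(x_0)=0$, and

$$1-\delta<g_j(v_j)\le1,\qquad|g_l(s)|\le\frac1k\le\delta\quad(s\in S^j,\ l\ne j).\tag{8}$$

Indeed, $f_{2j}$ vanishes on $S^j$, and so does $g_l$ for $l>j$. For $l<j$, the pairs $(2l-1,2j-1)$ and $(2l,2j-1)$ have the same color.

**C - Two triples that $T$ cannot distinguish.** Consider the elements

$$p=(g_1,g_2,g_3),\qquad p'=(g_2+g_3,\ g_1+g_3,\ g_1+g_2)$$

of $Q_0$. On $S^1$, the triple $p$ is within $1/k$ of $(g_1,0,0)$, and $p'$ is within $2/k$ of $(0,g_1,g_1)$. These last two triples have the same underlying set $\{0,g_1\}$, so $Tv_1$ takes the same value at both. By (7), $|(Tv_1)(p)-(Tv_1)(p')|\le2\delta$. The same argument applies to $v_2$ and $v_3$. For $v=v_1+v_2+v_3$, we obtain

$$(Tv)(p')-(Tv)(p)\le6\delta.$$

On the other hand, $\|v\|\le3$, and (8) gives $1-3\delta\le g_j(v)\le1+2\delta$ for each $j$. Applying (6) to $v$ at $p$, and to $-v$ at $p'$, yields

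$$(Tv)(p)\le1+2\delta+3c,\qquad(Tv)(p')\ge2-6\delta-3c.$$

Hence $1\le6c+14\delta$. Since $\delta$ was arbitrary, $c\ge1/6$. ∎

**Theorem 3** *Let $X$ be a normed space and $\kappa>0$. The following are equivalent.*

*(a) $X$ is separable.*

*(b) For every problem (P) on $X$ with Banach spaces $Y,Z$ and locally Lipschitz data, all $e\in\operatorname{int}K$ and $\varepsilon\in K_Y$, and every $\bar x\in\Omega$ satisfying (CQ), the point $\bar x$ is an ε-weak local quasi-efficient solution if and only if $(M_{\kappa,\gamma})$ holds for some $\gamma>0$.*

*If $X$ is not separable, then (b) fails for a problem in which $\Omega^\circ=X$, the maps $G$ and $H$ are Lipschitz and sublinear, $\partial H(\bar x)$ and $\partial H_1(\bar x)$ are nonempty, and $F(x)-F(\bar x)\in-\operatorname{int}K_Y$ for every $x\ne\bar x$.*

**Proof** Corollary 2 shows that (a) implies (b). Assume now that $X$ is not separable.

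**A - The problem.** Let $Q$ be the set of triples with $\|p_i\|\le5$. Take $Y=C_s(Q)$ and $Z=\mathbb R$ with their natural cones, and let $e=(\mathbf 1,1)$, $C=X$ and $\bar x=0$. Define

$$G(x)(p)=\max\{0,p_1(x),p_2(x),p_3(x)\},\quad H(x)=G(x)+\tfrac1{40}\|x\|\mathbf 1,\quad G_1=-1,\quad H_1=0.$$

The maps $G$ and $H$ are Lipschitz and sublinear, $\Omega^\circ=X$, and the zero operators lie in $\partial H(0)$ and $\partial H_1(0)$. Since $F(x)=-\frac1{40}\|x\|\mathbf 1$, the origin is not an ε-weak local quasi-efficient solution when $\|\varepsilon\|<1/40$.

Choose $\gamma>0$ so small that

$$c:=\tfrac3{20}+\gamma+3\sqrt{\kappa\gamma}<\tfrac16.\tag{9}$$

We claim that $\Gamma(T,\eta,\beta)$ contains a multiplier whenever $0\le\eta,\beta\le\gamma e$ and $T\in\partial_{\eta,\beta}\mathcal H_\kappa(0)$. The claim includes $(M_{\kappa,\gamma})$, so it completes the proof.

**B - An almost touching minorant.** Suppose that the claim fails for some $T,\eta,\beta$, with $Y$-components $T_Y,\eta_Y,\beta_Y$. Lemma 1 gives $x_0$ with $\kappa\|x_0\|^2\le\gamma$ and $\Lambda(t,x_0)<0$ on the whole bundle. For all $x\in X$,

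$$R(x):=H(x)+\kappa\|x\|^2\mathbf 1-T_Yx+\eta_Y+\beta_Y\|x\|\ge0.$$

In (3), take $z^*=0$ and let $y^*$ be evaluation at $p\in Q$. Since $\varepsilon\ge0$, we get $R(x_0)(p)<\|x_0\|/40$. Thus $x_0\ne0$, and

$$R(x_0+u)-R(x_0)\ge-\tfrac1{40}\|x_0\|\mathbf 1\qquad(u\in X).$$

Let $\|u\|=\|x_0\|/5$. Then $\kappa(\|x_0+u\|^2-\|x_0\|^2)\le3\kappa\|x_0\|\|u\|\le3\sqrt{\kappa\gamma}\,\|u\|$, and the preceding inequality yields

$$\begin{aligned}T_Yu&\le G(x_0+u)-G(x_0)+\Big(\tfrac1{40}+3\sqrt{\kappa\gamma}+\gamma+\tfrac5{40}\Big)\|u\|\mathbf 1\\&=G(x_0+u)-G(x_0)+c\|u\|\mathbf 1.\end{aligned}\tag{10}$$

**C - The contradiction.** Choose $x_0^*\in X^*$ of norm one with $x_0^*(x_0)=\|x_0\|$, and let $Q_0$ be as in Lemma 3. For $p\in Q_0$, the triple $\tilde p=(p_i+x_0^*)_{i\le3}$ belongs to $Q$. We have $\tilde p_i(x_0)=\|x_0\|$, and $\tilde p_i(x_0+u)\ge0$ when $\|u\|=\|x_0\|/5$. For such $u$,

$$\big(G(x_0+u)-G(x_0)\big)(\tilde p)=x_0^*(u)+\max_ip_i(u).$$

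Define a linear map $T':X\to C_s(Q_0)$ by $(T'u)(p)=(T_Yu)(\tilde p)-x_0^*(u)$. By (10), it satisfies (6) when $\|u\|=\|x_0\|/5$, and hence for all $u$ by homogeneity. Lemma 3 gives $c\ge1/6$, contrary to (9). ∎

**Remark 2** The claim in this proof also holds for $\kappa=0$, by the first assertion of Lemma 1. Hence, for $\|\varepsilon\|<1/60$, the strict global maximum $\bar x=0$ satisfies (1), with nonempty subdifferentials.

Theorem 1 rejects this point already with $\kappa=0$. For any $x_0\ne0$, sublinearity gives $a=0$ on the bundle (5), while $\Lambda(t,x_0)=\langle w^*,E(x_0)\rangle<0$ on it. So Theorem 1 is strictly stronger than (1) even when only exact subgradients at $\bar x$ are used.

The two lemmas also settle when convex operators have approximate subgradients.

**Corollary 3** *A normed space $X$ is separable if and only if $\partial_{\eta,0}\Phi(x)\ne\emptyset$ for every Banach space $W$ ordered by a closed convex cone $K$ with interior, every locally Lipschitz $K$-convex map $\Phi:X\to W$, every $x\in X$ and every $\eta\in\operatorname{int}K$.*

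**Proof** If $X$ is separable, Lemma 2 gives an affine map $A\le\Phi$ with $\Phi(x)-A(x)\le\eta$. Its linear part belongs to $\partial_{\eta,0}\Phi(x)$.

Otherwise, take $x_0=0$ in Lemma 3 and define $\Phi:X\to C_s(Q_0)$ by $\Phi(u)(p)=\max_ip_i(u)$. By scaling, an element of $\partial_{\eta,0}\Phi(0)$ would satisfy (6) with $c=0$, which is impossible. ∎

## 6. Conclusion

The rule of Gadhi and Amrani Zerrifi (2025) is a zero-tolerance case of a stronger necessary condition. Under (CQ), for locally Lipschitz data with values in ordered Banach spaces, the operator form of this condition characterizes ε-weak local quasi-efficiency in all problems precisely when the decision space is separable. The bundle form does so on every normed space, under (CQ) and continuity.

The counterexample of Theorem 3 concerns small tolerances, and its range space is built from $X$. We have not determined which fixed ordered spaces $Y$ and $Z$ make the operator rule sufficient on every normed space.
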